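\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\mathbf u}
\newcommand{\bmm}{\mathbf m}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathfrak i}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Div}{div}

\title{Unique determination of state spaces and cost functions in a multipopulation mean field game from local data on one population}
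\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an inverse problem for a multipopulation mean field game with quadratic Hamiltonians and local couplings, in which each population moves on its own closed Riemannian manifold of dimension at least two. Every population starts, with small mass, from one arbitrarily small open window. Only the initial value function of one population is measured, also in a window. For costs that are smooth in the state, analytic in the densities and zero at zero density, we prove two uniqueness results. In the first, the metrics are known only in the windows, and first-order couplings of the running costs inside the windows link the measured population and its window to the other populations. The data then determine all the manifolds, their gluing at the points of interaction, and all running and terminal costs, even for populations that never meet the measured one. In the second, the state space is a known real analytic manifold, such as the flat torus, and the windows are placed arbitrarily. All costs are then determined if a chain of running costs leads from the measured population to every other one. Without terminal costs, this condition is also necessary.
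\end{abstract}

\section{Introduction}
\label{SEC:Intro}

This paper is concerned with recovering a multipopulation mean field game (MFG), including the spaces in which the players move, from local measurements on one population. Fix $T>0$. For $1\le i\le n$, let the state space of the $i$-th population be a closed connected Riemannian manifold $(M_i,g_i)$ of dimension $d\ge 2$. Two state spaces may coincide, overlap in part, or be disjoint. We consider the system
\begin{equation}\label{EQ:MFG}
\begin{array}{ll}
-\partial_t u_i-\Delta u_i+\frac12|\nabla u_i|^2=F_i(x,\bmm(x,t)), & (x,t)\in M_i\times(0,T),\\[1ex]
\partial_t m_i-\Delta m_i-\Div(m_i\nabla u_i)=0, & (x,t)\in M_i\times(0,T),\\[1ex]
u_i(x,T)=G_i(x,\bmm(x,T)),\quad m_i(x,0)=m_{i,0}(x), & x\in M_i,
\end{array}
\end{equation}
where the differential operators are those of $g_i$. We write $\bmm=(m_1,\dots,m_n)$, and define $\bu$, $\bmm_0$, $\bF$ and $\bG$ in the same way.

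The first equation is the Hamilton--Jacobi--Bellman equation for the value function $u_i$. The second is the Fokker--Planck equation for the density $m_i$ of players who move with the optimal drift $-\nabla u_i$. Populations affect each other through the running costs $F_i$ and the terminal costs $G_i$, and only where their state spaces overlap. Mean field games were introduced in~\cite{HMC,LL}; systems with several populations are treated in~\cite{Cirant,Feleqi}.

When every $M_i$ is the flat torus, \eqref{EQ:MFG} is the model of Ren, Soedjak and Wang~\cite{RSW}. They proved that the map $\bmm_0\mapsto u_1(\cdot,0)$, given on the whole torus, determines the costs of all populations in two cases. In one, all populations have the same costs. In the other, $\bG=0$, $\bF$ is independent of $x$, and $F_1$ depends to first order on every density. They asked whether state-dependent costs can be recovered from one population, and under which coupling conditions.

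We take up this question with much less data. Fix nonempty connected open sets $\omega_k\subset M_k$, $1\le k\le n$, and $\omega_0\subset M_1$. We call them \emph{windows}, and they may be arbitrarily small. Our data are given by the map
\begin{equation}\label{EQ:Data}
\cM_{\cG}:\ \bmm_0\mapsto u_1(\cdot,0)|_{\omega_0},\qquad \bmm_0\in\cE:=C_c^\infty(\omega_1)\times\dots\times C_c^\infty(\omega_n),
\end{equation}
where $\cG=(M_i,g_i,F_i,G_i)_{i=1}^n$ denotes the game. As in~\cite{LMZ,RSW}, the initial densities are small and nonnegative, their masses are not normalized, and the costs are analytic in $\bmm$ and vanish at $\bmm=0$. We take the costs to be smooth in $x$. We consider two settings.

\medskip
\noindent{\bf I. Unknown State Spaces.} Here $\omega_0=\omega_1$, and all that is known of $(M_k,g_k)$ is the window $(\omega_k,g_k)$. Say that population $i$ reacts to population $k$ if $\partial_{m_k}F_i(x,0)\ne0$ at some point $x$ of $\omega_k$. Suppose that a chain of such reactions leads from population $1$ to every other population, and that one reaction of population $1$ takes place at a point of $\omega_1$. We prove in Theorem~\ref{THM:Geometry} that
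\begin{equation}\label{EQ:Unique I}
\cM_{\cG}=\cM_{\wt\cG}\quad\text{implies}\quad \cG=\wt\cG\ \text{ up to isometries of the state spaces}.
\end{equation}
The data thus determine the topology and the metric of every $M_i$, the way in which the $M_i$ are glued wherever populations interact, and all the costs. For example, the state spaces may form a chain in which $M_i\cap M_k=\emptyset$ for $|i-k|\ge2$. Then $M_3,\dots,M_n$ are recovered from the costs of players who never enter them. An example shows that~\eqref{EQ:Unique I} can fail if a window is moved away from the region of interaction.

\medskip
\noindent{\bf II. Arbitrary Windows.} Here all populations live on one known real analytic manifold, with known real analytic metrics. The windows are placed anywhere. In particular, they may be disjoint, and all costs may vanish on them. Suppose that for each $k\neq1$ there is a chain $1=i_0,i_1,\dots,i_r=k$ such that $F_{i_{l-1}}$ depends on $m_{i_l}$, at some point and to some order, for $1\le l\le r$. We prove in Theorem~\ref{THM:Windows} that
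\begin{equation}\label{EQ:Unique II}
\cM_{\cG}=\cM_{\wt\cG}\quad\text{implies}\quad(\bF,\bG)=(\wt\bF,\wt\bG).
\end{equation}
If $\bG=0$, the chain condition is also necessary. On the torus, for $d\ge2$ and populations linked through smooth running costs, this answers the question of~\cite{RSW} with local instead of global data.

\medskip
The uniqueness theory for inverse MFG problems has grown quickly. Costs have been recovered from the initial value function in~\cite{LMZ}, from boundary data in~\cite{LLZ,LZ}, and from scalar data in~\cite{RSWZ}. Carleman estimates give results with a single measurement~\cite{Klibanov}. We refer to~\cite{LLZbook} for a general account, which includes the multipopulation model. Geometric unknowns appear in~\cite{DLOY}, where ground metrics are computed numerically, and in~\cite{DLZ}, where internal structures of a known domain are found from partial boundary data. For linear parabolic systems, coefficients have been determined from one component in~\cite{BCGY}. We know of no earlier result that recovers the state space of a population on which nothing is measured.

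Our proofs pass information from one population to the next. Rapid oscillations in the initial density of population $k$ reveal its drift through the second term in the response of population $i$. This computation is analogous to boundary determination in the Calder\'on problem~\cite{LU}. It works only at points where $\nabla u_i(\cdot,0)$ is already known, and the main difficulty is to carry this knowledge to the next place of interaction. We do so by showing that $e^{-u_i(\cdot,0)/2}$ has the unique continuation property outside the initial supports, although neither the metric nor the costs need be analytic in $x$.

We use several known tools. Multi-linearization was developed in~\cite{KLU} and applied to mean field games in~\cite{LMZ}. The Hopf--Cole transform is standard for quadratic games~\cite{Gueant}, and the reduction of parabolic to elliptic unique continuation by an extra variable is in the spirit of~\cite{Lin}. Applying powers of the Laplacian to localized inputs is an idea from the fractional Calder\'on problem~\cite{FGKU,GU}. Finally, we use the fact that a closed manifold is determined by its heat kernel on an open set~\cite{FGKU,HLOS,KKL}, which rests on the boundary control method~\cite{BK,Tataru}.

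Section~\ref{SEC:Prelim} fixes the setting. Section~\ref{SEC:Forward} treats the forward problem, its linearizations and unique continuation. Section~\ref{SEC:Multi} recovers the costs when local information on every population is available. The two main theorems are proved in Section~\ref{SEC:Single}, and Section~\ref{SEC:Concluding} lists what remains open.

\section{Setup of the model and notations}
\label{SEC:Prelim}

We write $\Delta_i$ and $dV_i$ for the Laplacian and the volume measure of $g_i$, and $\langle f,h\rangle_i=\int_{M_i}fh\,dV_i$. The index is dropped when the population is clear. Pairings and dot products are extended bilinearly to complex functions, and $|\nabla u_i|^2$ in~\eqref{EQ:MFG} is then read as $\nabla u_i\cdot\nabla u_i$. We fix $\alpha\in(0,1)$ and use the usual H\"older spaces on $M_i$ and on $Q_i:=M_i\times[0,T]$. The imaginary unit is $\ii$, and $\be_1,\dots,\be_n$ is the standard basis of $\mathbb R^n$.

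\begin{definition}\label{DEF:Game}
A game $\cG=(M_i,g_i,F_i,G_i)_{i=1}^n$ is \emph{admissible} if the following hold.\\[1ex]
(i) The $(M_i,g_i)$ are smooth closed connected Riemannian manifolds of dimension $d\ge2$, given as subsets of a common set. Each $M_i\cap M_k$ is open in $M_i$ and in $M_k$, and inherits the same smooth structure from both.\\[1ex]
(ii) The functions $F_i(x,\bz)$ and $G_i(x,\bz)$ are smooth on $M_i\times\mathbb C^n$, holomorphic in $\bz$, real for real $\bz$, and zero at $\bz=0$.\\[1ex]
(iii) There are compact sets $C_{ik}\subset M_i\cap M_k$ such that $F_i(x,\cdot)$ and $G_i(x,\cdot)$ do not depend on $z_k$ when $x\in M_i\setminus C_{ik}$.
\end{definition}

All games below are admissible. The metrics need not agree on the overlaps. If all $M_i$ are the same manifold, condition (iii) is empty. In~\eqref{EQ:MFG} we put $m_k=0$ outside $M_k$. This causes no loss of regularity: by (iii), in the costs of population $i$ we may multiply $m_k$ by a function in $C_c^\infty(M_i\cap M_k)$ that equals $1$ on $C_{ik}$. We set
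\[
F_i^{(k_1,\dots,k_s)}(x):=\partial_{z_{k_1}}\cdots\partial_{z_{k_s}}F_i(x,0),
\]
and likewise for $G_i$. The part of the initial supports that population $i$ can feel is the compact set
\begin{equation}\label{EQ:Z}
Z_i(\bmm_0):=\bigcup_{k=1}^n\big(C_{ik}\cap\supp m_{k,0}\big)\subset M_i .
\end{equation}

Objects that belong to a second game $\wt\cG$, with the same $n$ and $T$, carry a tilde. A bar denotes a difference, as in $\ol u_i=u_i-\wt u_i$. Two games have \emph{the same windows} if each $(\omega_k,g_k)$ is identified with $(\wt\omega_k,\wt g_k)$, and $(\omega_0,g_1)$ with $(\wt\omega_0,\wt g_1)$, by a given isometry. We do not assume that the windows of different populations overlap in the same way in both games.

\begin{definition}\label{DEF:Equiv}
An \emph{equivalence} between two games with the same windows is a family of isometries $\Phi_i:(M_i,g_i)\to(\wt M_i,\wt g_i)$, with $\Phi_i$ equal to the identity on $\omega_i$, such that for all $x\in M_i$:\\[1ex]
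(i) $\wt F_i(\Phi_i(x),\cdot)=F_i(x,\cdot)$ and $\wt G_i(\Phi_i(x),\cdot)=G_i(x,\cdot)$;\\[1ex]
(ii) $\Phi_i(x)=\Phi_k(x)$ whenever $F_i(x,\cdot)$ or $G_i(x,\cdot)$ depends on $z_k$.
\end{definition}

An equivalence is a change of variables that turns one system~\eqref{EQ:MFG} into the other. When $\omega_0=\omega_1$, it therefore preserves the data.

\section{The forward problem and its linearizations}
\label{SEC:Forward}

\subsection{Well-posedness for small data}

Given a solution $(\bu,\bmm)$, put $a_{jr}=\partial_{z_r}F_j(x,\bmm(x,t))$ and $b_{jr}=\partial_{z_r}G_j(x,\bmm(x,T))$. The linearization of~\eqref{EQ:MFG}, with sources, is
\begin{equation}\label{EQ:Lin}
\left\{\begin{array}{l}
-\partial_t v_j-\Delta v_j+\nabla u_j\cdot\nabla v_j-\sum_r a_{jr}\rho_r=S_j,\\[1ex]
\partial_t\rho_j-\Delta\rho_j-\Div(\rho_j\nabla u_j+m_j\nabla v_j)=S_j',\\[1ex]
v_j(\cdot,T)-\sum_r b_{jr}\rho_r(\cdot,T)=S_j'',\qquad \rho_j(\cdot,0)=\rho_{j,0}.
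\end{array}\right.
\end{equation}

\begin{lemma}\label{LEM:Forward}
There is $\delta>0$ such that the following hold for complex $\bmm_0$ with $\|\bmm_0\|_{C^{2+\alpha}}<\delta$.

(a) System~\eqref{EQ:MFG} has a unique solution in a fixed neighborhood of $0$ in $\prod_jC^{2+\alpha,1+\alpha/2}(Q_j)^2$. It depends holomorphically on $\bmm_0$.

(b) For $S_j,S_j'\in C^{\alpha,\alpha/2}(Q_j)$ and $S_j'',\rho_{j,0}\in C^{2+\alpha}(M_j)$, system~\eqref{EQ:Lin} has a unique solution of class $C^{2+\alpha,1+\alpha/2}$. The solution operator is bounded uniformly in $\bmm_0$.

(c) If $\bmm_0$ is smooth, then $(\bu,\bmm)$ is smooth for $0\le t<T$.
\end{lemma}

\begin{proof}
Consider the map that sends $(\bu,\bmm)$ to $\bmm(\cdot,0)$ and to the residuals of the two equations and of the terminal condition. It is holomorphic between the stated spaces, and its derivative is the operator in~\eqref{EQ:Lin}. At the origin this operator is invertible by Schauder theory, since one can solve first for the $\rho_j$ and then for the $v_j$. The inverse function theorem gives (a) and (b), as in~\cite[Theorem 3.1]{LMZ}.

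For (c), suppose that $(\bu,\bmm)$ is of class $C^{r+\alpha,(r+\alpha)/2}$, $r\ge2$, on $[0,T']$ for every $T'<T$. Schauder estimates, applied first to the equation for $u_j$ and then to that for $m_j$, raise $r$ by one.
\end{proof}

We call $\bmm_0$ \emph{small} if the lemma applies to it in each game under consideration; $\delta$ may be decreased when needed. The map~\eqref{EQ:Data} is defined with the solution in (a). The equality $\cM_\cG=\cM_{\wt\cG}$ means that the two maps agree on all sufficiently small nonnegative $\bmm_0\in\cE$. In that case each homogeneous Taylor term of the difference vanishes on the nonnegative cone. By polarization it vanishes on the span of this cone, which is $\cE$. Hence the maps agree on all small complex $\bmm_0\in\cE$, and we use such inputs freely.

\subsection{Multi-linearizations at zero density}

Choose populations $k_1,\dots,k_s$ and functions $f_l\in C^\infty(M_{k_l})$, and let
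\begin{equation}\label{EQ:Input}
\bmm_0=\sum_{l=1}^s\eps_lf_l\,\be_{k_l},\qquad u_i^{(1,\dots,s)}:=\partial_{\eps_1}\cdots\partial_{\eps_s}u_i\big|_{\eps=0}.
\end{equation}
The function $u_i^{(1,\dots,s)}$ is multilinear in $f_1,\dots,f_s$. Differentiating~\eqref{EQ:MFG} and using Duhamel's formula gives
\begin{multline}\label{EQ:Order s}
u_i^{(1,\dots,s)}(\cdot,0)=\int_0^Te^{t\Delta_i}\Big(F_i^{(k_1,\dots,k_s)}\prod_{l}e^{t\Delta_{k_l}}f_l\Big)dt\\
+e^{T\Delta_i}\Big(G_i^{(k_1,\dots,k_s)}\prod_{l}e^{T\Delta_{k_l}}f_l\Big)+{\rm l.o.t.}
\end{multline}
The lower-order terms are determined by the $f_l$, the manifolds $(M_j,g_j)$, and the derivatives of order less than $s$ at $\bmm=0$ of the \emph{cost operators} $\bmm\mapsto F_j(\cdot,\bmm(\cdot))$ and $\bmm\mapsto G_j(\cdot,\bmm(\cdot))$. This follows by induction on $s$, because the source in the equation for an $\eps$-derivative of $m_j$ contains only $\eps$-derivatives of $u_j$ and $m_j$ of lower order.

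For $s=1$, $k_1=k$ and $f_1=f$ there are no lower-order terms, and we denote~\eqref{EQ:Order s} by $K_{ik}f$. Define $P_{ik}:C^\infty(M_k)\to C^\infty(M_i)$ by
\[
P_{ik}f:=F_i^{(k)}f+\Delta_i\big(G_i^{(k)}f\big)+G_i^{(k)}\Delta_kf .
\]
Integrating the $t$-derivative of $e^{t\Delta_i}F_i^{(k)}e^{t\Delta_k}f$ over $(0,T)$, we find
\begin{equation}\label{EQ:Sylvester}
\Delta_iK_{ik}f+K_{ik}\Delta_kf=e^{T\Delta_i}P_{ik}e^{T\Delta_k}f-F_i^{(k)}f .
\end{equation}

\subsection{Linearization in oscillatory directions}

Let $\bmm_0$ be small and smooth. Let $W\subset M_k$ be open, let $\chi\in C_c^\infty(W)$, and let $\varphi\in C^\infty(W)$ be real and without critical points. On $W\cap M_j$ we define, with respect to $g_j$,
\[
q_j:=|\nabla\varphi|^2,\qquad \beta_j:=\nabla u_j(\cdot,0)\cdot\nabla\varphi .
\]

\begin{lemma}\label{LEM:WKB}
Let $(v_j,\rho_j)_j$ solve~\eqref{EQ:Lin} with zero sources and $\rho_{j,0}=\delta_{jk}\chi e^{\ii\tau\varphi}$. As $\tau\to\infty$,
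\begin{equation}\label{EQ:Decay}
\|\rho_j\|_{L^2(Q_j)}+\|\nabla v_j\|_{L^\infty(Q_j)}+\|\rho_j(\cdot,T)\|_{L^\infty(M_j)}=O(\tau^{-1}),\qquad 1\le j\le n.
\end{equation}
This holds uniformly for $\bmm_0$ in compact subsets of a finite-dimensional family. If $W\subset M_i$, then on $W$
\begin{equation}\label{EQ:WKB}
e^{-\ii\tau\varphi}\nabla v_i(\cdot,0)=\ii\tau^{-1}A_0\nabla\varphi+\tau^{-2}\big(\ii A_1\nabla\varphi+\nabla A_0\big)+O(\tau^{-3}),
\end{equation}
where, with $a(x):=\partial_{z_k}F_i(x,\bmm_0(x))$,
\begin{equation}\label{EQ:Symbols}
A_0=\frac{a\chi}{q_i+q_k},\qquad A_1=\frac{\ii a\chi\,(\beta_k-\beta_i)}{(q_i+q_k)^2}+E,
\end{equation}
and $E$ depends only on $a,\chi,\varphi,g_i,g_k$ in $W$.
\end{lemma}

\begin{proof}
Put $\sigma=\tau^2t$. We look for an approximate solution
\[
\rho_j=e^{\ii\tau\varphi}\sum_{\nu=0}^N\tau^{-\nu}R_{j,\nu}(x,\sigma),\qquad
v_j=e^{\ii\tau\varphi}\sum_{\nu=0}^N\tau^{-2-\nu}V_{j,\nu}(x,\sigma).
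\]
The profiles are required to be smooth, to vanish for $x$ outside a compact subset of $W\cap M_j$, and to decay exponentially in $\sigma$ with all derivatives.

Expand the coefficients of~\eqref{EQ:Lin} in powers of $t=\sigma\tau^{-2}$, using Lemma~\ref{LEM:Forward}(c), and collect powers of $\tau$. The result is that $(\partial_\sigma+q_j)R_{j,\nu}$ is prescribed in terms of the $R_{j,\nu'}$ with $\nu'<\nu$ and the $V_{j,\nu'}$ with $\nu'\le\nu-2$. Similarly, $(-\partial_\sigma+q_j)V_{j,\nu}$ is prescribed in terms of the $R_{r,\nu'}$ with $\nu'\le\nu$ and the $V_{j,\nu'}$ with $\nu'<\nu$. We impose $R_{j,\nu}(\cdot,0)=\delta_{jk}\delta_{\nu0}\chi$. Since $q_j>0$, these ordinary differential equations can be solved successively in the required class. The condition on the supports is preserved because $a_{jr}$ vanishes outside $C_{jr}$.

Multiply the approximate solution by a cutoff in $t$ that equals $1$ near $0$ and vanishes for $t\ge T/2$. The initial and terminal conditions then hold exactly, and the residuals of the equations are $O(\tau^{2-N})$ in $C^{\alpha,\alpha/2}$. By Lemma~\ref{LEM:Forward}(b), the error is $O(\tau^{2-N})$ in $C^{2+\alpha,1+\alpha/2}$. With $N=6$ we get~\eqref{EQ:Decay}, and~\eqref{EQ:WKB} with $A_\nu=V_{i,\nu}(\cdot,0)$. Only finitely many derivatives of $(\bu,\bmm)$ on $[0,T/2]$ enter the construction, which gives the uniformity.

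It remains to compute $A_0$ and $A_1$. Let $L_j:=2\nabla\varphi\cdot\nabla+\Delta\varphi$ in the metric $g_j$. For $j\ne k$ we have $R_{j,0}=R_{j,1}=0$. The equations that matter are
\begin{align*}
(\partial_\sigma+q_k)R_{k,0}&=0, & (\partial_\sigma+q_k)R_{k,1}&=\ii(L_k+\beta_k)R_{k,0},\\
(-\partial_\sigma+q_i)V_{i,0}&=aR_{k,0}, & (-\partial_\sigma+q_i)V_{i,1}&=\ii(L_i-\beta_i)V_{i,0}+aR_{k,1}.
\end{align*}
Thus $R_{k,0}=\chi e^{-q_k\sigma}$ and $V_{i,0}=a\chi e^{-q_k\sigma}/(q_i+q_k)$. The part of $R_{k,1}$ that contains $\beta_k$ is $\ii\beta_k\chi\sigma e^{-q_k\sigma}$. Hence the part of $V_{i,1}(\cdot,0)$ that contains $\beta_i$ or $\beta_k$ is
\[
\ii a\chi\int_0^\infty e^{-(q_i+q_k)\sigma}\Big(\beta_k\sigma-\frac{\beta_i}{q_i+q_k}\Big)d\sigma=\frac{\ii a\chi\,(\beta_k-\beta_i)}{(q_i+q_k)^2}.\qedhere
\]
\end{proof}

\subsection{Unique continuation at the initial time}

Let $(M,g)$ be a closed connected Riemannian manifold. We will use the transmutation formula~\cite{Kannai}
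\begin{equation}\label{EQ:Kannai}
e^{z\Delta}=(4\pi z)^{-1/2}\int_{\mathbb R}e^{-r^2/(4z)}\cos\big(r\sqrt{-\Delta}\big)\,dr,\qquad \operatorname{Re}z>0 .
\end{equation}
We say that a continuous function $S$ on $M\times[0,T]$ is \emph{negligible} in an open set $O\subset M$ if, for every compact $K\subset O$, there are $C,c>0$ with $|S(x,t)|\le Ce^{-c/t}$ on $K\times(0,T]$.

\begin{lemma}\label{LEM:UCP}
Let $S$ be negligible in $O$, and let $\rho,w\in C^{2+\alpha,1+\alpha/2}(M\times[0,T])$.

(a) If $|\partial_t\rho-\Delta\rho|\le C(|\rho|+|\nabla\rho|)+|S|$ and $\rho(\cdot,0)=0$ in $O$, then $\rho$ and $|\nabla\rho|$ are negligible in $O$.

(b) If $-\partial_tw-\Delta w=S$, then for every open $O'\Subset O$ the function $w_0=w(\cdot,0)$ satisfies
\begin{equation}\label{EQ:Iterates}
\|\Delta^jw_0\|_{L^2(O')}\le C^{j+1}(2j)!,\qquad j\ge0,
\end{equation}
with $C$ depending on $O'$.

(c) Let $w_0$ be any function that satisfies such bounds for all $O'\Subset O$. If $O$ is connected and $w_0$ vanishes on a nonempty open subset of $O$, then $w_0=0$ in $O$. If $(M,g)$ is real analytic, then $w_0$ is real analytic in $O$.

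The constants in (a) and (b) are uniform over bounded families that satisfy the hypotheses uniformly.
\end{lemma}

\begin{proof}
(a) Absorbing the gradient term, we have $(\partial_t-\Delta-C')|\rho|^2\le|S|^2$. Given a compact $K\subset O$, take $\psi\in C_c^\infty(O)$ with $0\le\psi\le1$ and $\psi=1$ on $K$. For $\lambda\ge1$, let $H=A\exp(A\lambda^2t-\lambda\psi)$. If $A$ is large, independently of $\lambda$, then
\[
(\partial_t-\Delta-C')H\ge H\ge|S|^2,\qquad H(\cdot,0)\ge|\rho(\cdot,0)|^2.
\]
Here we used $c/t\ge\lambda-\lambda^2t/(4c)$ to bound $S$ on $\supp\psi$. The maximum principle gives $|\rho|^2\le H$. The choice $\lambda=1/(2At)$ yields $|\rho|^2\le Ae^{-1/(4At)}$ on $K$ for small $t$. The bound on $\nabla\rho$ follows by interpolation with the $C^2$ bound.

(b) We have $w_0=e^{T\Delta}w(T)+\int_0^Te^{t\Delta}S(t)\,dt$. Take an open set $O''$ with $O'\Subset O''\Subset O$, and split $S(t)$ into its parts inside and outside $O''$. Let $|z-t|\le t/2$, so that $\operatorname{Re}(1/z)\ge2/(3t)$. The inner part has $L^2$ norm at most $Ce^{-c/t}$. For the outer part, finite speed of propagation shows that only $|r|\ge\operatorname{dist}(O',M\setminus O'')$ contributes to~\eqref{EQ:Kannai} on $O'$. Therefore $\|e^{z\Delta}S(t)\|_{L^2(O')}\le Ce^{-c/t}$, with new constants. Cauchy's inequalities in $z$ give
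\[
\|\Delta^je^{t\Delta}S(t)\|_{L^2(O')}\le Cj!\,(2/t)^je^{-c/t}\le C(2/c)^j(j!)^2 .
\]
Similarly $\|\Delta^je^{T\Delta}w(T)\|_{L^2}\le Cj!\,(2/T)^j$. Since $(j!)^2\le(2j)!$, we obtain~\eqref{EQ:Iterates}.

(c) Let $O'\Subset O$ be connected. For $|r|$ less than some $r_0>0$, the series
\[
U(x,r)=\sum_{j\ge0}\frac{(-1)^jr^{2j}}{(2j)!}\,\Delta^jw_0(x)
\]
converges in $L^2(O')$ and solves $(\partial_r^2+\Delta)U=0$. Hence $U$ is smooth, and it is real analytic if the metric is. Also $U(\cdot,0)=w_0$. If $w_0$ vanishes on a nonempty open subset of $O'$, then $U$ vanishes on a nonempty open subset of $O'\times(-r_0,r_0)$. By elliptic unique continuation~\cite{Aronszajn}, $U=0$. We conclude by exhausting $O$ with such sets.
\end{proof}

We record two consequences. First, parts (b) and (c) with $S=0$, and the injectivity of the heat semigroup, show that for any distribution $\mu$ on $M$,
\begin{equation}\label{EQ:Heat UCP}
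e^{T\Delta}\mu=0\ \text{ on a nonempty open set}\quad\text{implies}\quad\mu=0 .
\end{equation}
Second, the Hopf--Cole transform $w_i:=e^{-u_i/2}$ of a solution of~\eqref{EQ:MFG} satisfies
\begin{equation}\label{EQ:Hopf Cole}
-\partial_tw_i-\Delta w_i=-\tfrac12F_i(x,\bmm)\,w_i .
\end{equation}
By part (a), $m_k$ is negligible in $M_k\setminus\supp m_{k,0}$. By Definition~\ref{DEF:Game}, $|F_i(x,\bmm)|\le C\sum_k1_{C_{ik}}(x)|m_k|$. Thus \emph{the right-hand side of~\eqref{EQ:Hopf Cole} is negligible in $M_i\setminus Z_i(\bmm_0)$.}

\section{Reconstructing $(\bF,\bG)$ from local multipopulation data}
\label{SEC:Multi}

We now compare two games with the same windows. We say that population $i$ has been \emph{identified} once we have found an isometry $\Phi_i:M_i\to\wt M_i$ that is the identity on $\omega_i$. We then use $\Phi_i$ to regard functions on $\wt M_i$ as functions on $M_i$, and we set
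\[
Z_i^*(\bmm_0):=Z_i(\bmm_0)\cup\Phi_i^{-1}\big(\wt Z_i(\bmm_0)\big).
\]
The property that we will pass from one population to another is
\begin{equation}\tag{${\rm P}_i$}
\nabla\ol u_i(\cdot,0)=0\ \text{ in }M_i\setminus Z_i^*(\bmm_0),\quad\text{for all small }\bmm_0\in\cE .
\end{equation}

For $\by=(y_1,\dots,y_s)\in\omega_{k_1}\times\dots\times\omega_{k_s}$, define $Z_i^*(\by)$ in the same way, with $\supp m_{k,0}$ replaced by $\{y_l:k_l=k\}$ in~\eqref{EQ:Z}. This set has at most $2s$ points. If each $f_l$ in~\eqref{EQ:Input} is supported close enough to $y_l$, then by compactness $Z_i^*(\bmm_0)$ lies in any prescribed neighborhood of $Z_i^*(\by)$.

\begin{theorem}\label{THM:Multi}
Suppose that every population has been identified and that $({\rm P}_i)$ holds for every $i$. Then $(\Phi_i)_{i=1}^n$ is an equivalence.
\end{theorem}

\begin{proof}
After the identifications, both systems are posed on the same manifolds, with the same initial data. They differ only in their cost operators. Those of $\wt\cG$ evaluate $m_k$ at $\Phi_k^{-1}\Phi_i(x)$ instead of at $x$. We show by induction on $s\ge1$ that the $s$-th derivatives of the cost operators at $\bmm=0$ agree.

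\textbf{Step I.} Assume this for all orders less than $s$, and fix $i,k_1,\dots,k_s$. Let $\cD$ be the Laplacian of the product manifold $X=M_i\times M_{k_1}\times\dots\times M_{k_s}$. The form
\[
(h,f_1,\dots,f_s)\mapsto\big\langle h,F_i^{(k_1,\dots,k_s)}f_1\cdots f_s\big\rangle_i
\]
is given by a finite measure on $X$, supported in a compact set of points $(x,x,\dots,x)$. The corresponding measure for $\wt\cG$ is supported in a compact set of points $(x,\Phi_{k_1}^{-1}\Phi_i(x),\dots,\Phi_{k_s}^{-1}\Phi_i(x))$. Let $\mu_F$ be their difference, and define $\mu_G$ in the same way. Both are supported in a compact set $\Sigma\subset X$ that meets each fiber $M_i\times\{\by\}$ in at most two points. In particular, $\Sigma$ has measure zero.

The lower-order terms in~\eqref{EQ:Order s} cancel by the induction hypothesis. Hence the Schwartz kernel of $(f_1,\dots,f_s)\mapsto\ol u_i^{(1,\dots,s)}(\cdot,0)$ is
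\[
\cK=\int_0^Te^{t\cD}\mu_F\,dt+e^{T\cD}\mu_G\ \in L^1(X).
\]

\textbf{Step II.} Choose $\by\in\omega_{k_1}\times\dots\times\omega_{k_s}$ and $x\notin Z_i^*(\by)$. By $({\rm P}_i)$, $\Delta_x\cK$ vanishes near $(x,\by)$, and so on a nonempty open set that does not meet $\Sigma$. On this set
\[
0=\cD\Delta_x\cK=e^{T\cD}\Delta_x(\mu_F+\cD\mu_G).
\]
By~\eqref{EQ:Heat UCP} on $X$, we get $\Delta_x(\mu_F+\cD\mu_G)=0$. Thus the distribution $\mu_F+\cD\mu_G$ is independent of $x$, and its support is a union of fibers. This support also lies in $\Sigma$, so it is empty.

Now $\cD\mu_G=-\mu_F$. Integrating $\partial_te^{t\cD}\mu_G$ over $(0,T)$ gives $\mu_G=\cK$. An integrable function supported in $\Sigma$ is zero. Hence $\mu_G=0$ and $\mu_F=0$, which completes the induction.

\textbf{Step III.} By analyticity, the cost operators of the two games agree on all smooth $\bmm$. Constant functions $\bmm$ give condition (i) of Definition~\ref{DEF:Equiv}. Suppose that $F_i(x,\cdot)$ or $G_i(x,\cdot)$ depends on $z_k$. Then $x\in M_k$, and $\Phi_i(x)\in\wt M_k$ by (i). If $\Phi_k^{-1}\Phi_i(x)\ne x$, we could prescribe the values of $m_k$ at these two points independently, and the cost operators would differ. This proves (ii).
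\end{proof}

\section{Reconstructions from local single-population data}
\label{SEC:Single}

It remains to deduce the hypotheses of Theorem~\ref{THM:Multi} from the data~\eqref{EQ:Data}. The following lemma is used in both settings.

\begin{lemma}\label{LEM:Drift}
Let $W$ be an open subset of both $M_i\cap M_k$ and $\wt M_i\cap\wt M_k$, on which $g_i=\wt g_i$ and $g_k=\wt g_k$. Fix a small smooth $\bmm_0$. For $f\in C_c^\infty(W)$, let $\ol v_i[f]$ be the derivative of $\ol u_i(\cdot,0)|_W$ at $\bmm_0$ in the direction $f\be_k$. Assume that $\nabla\ol u_i(\cdot,0)=0$ in $W$, and that $\nabla\ol v_i[f]=0$ in $W\setminus\supp f$ for every $f$. Then
\[
\partial_{z_k}F_i(x,\bmm_0(x))\,\nabla\ol u_k(x,0)=0,\qquad x\in W .
\]
\end{lemma}

\begin{proof}
For fixed $x\in W$, the map $f\mapsto\nabla\ol v_i[f](x)$ is a distribution supported at $x$. Hence $e^{-\ii\tau\varphi(x)}\nabla\ol v_i[\chi e^{\ii\tau\varphi}](x)$ is a polynomial in $\tau$. By~\eqref{EQ:WKB} it tends to zero, so it vanishes identically. Therefore $A_0=\wt A_0$, and then $A_1=\wt A_1$.

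By~\eqref{EQ:Symbols}, the first equality, for all $\chi$, gives $a=\wt a$ and thus $E=\wt E$. Since $\ol\beta_i=0$, the second gives $a\chi\,\nabla\ol u_k(\cdot,0)\cdot\nabla\varphi=0$. On a small neighborhood of $x$ we may take $\chi(x)=1$ and any $\nabla\varphi(x)\ne0$.
\end{proof}

\subsection{Unknown state spaces}

Our first main result is the following. Its coupling assumptions concern only one of the two games.

\begin{theorem}\label{THM:Geometry}
Let $\cG$ and $\wt\cG$ be admissible games with the same windows, where $\omega_0=\omega_1$. Write $i\to k$ if $F_i^{(k)}$ does not vanish identically on $M_i\cap\omega_k$. Assume that\\[1ex]
(H1) for every $k\ne1$ there is a chain $1\to\dots\to k$;\\[1ex]
(H2) for some $k$, possibly $k=1$, the function $F_1^{(k)}$ does not vanish identically on $\omega_1\cap\omega_k$.\\[1ex]
Then $\cM_\cG=\cM_{\wt\cG}$ if and only if $\cG$ and $\wt\cG$ are equivalent.
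\end{theorem}

We use the following known result; see~\cite[Theorem 1.5 and Section 2.2]{FGKU}, which builds on~\cite[Theorem 2]{HLOS}. Let two closed connected Riemannian manifolds of dimension $d\ge2$ share a nonempty open set $B$, and let their heat kernels agree on $B\times B$ for all $t>0$. If $B$ is sufficiently small, there is an isometry between them that is the identity on $B$.

Two local isometries of a connected manifold that agree on a nonempty open set are equal. The isometry above is therefore the identity on every connected open set that contains $B$ and is shared, with its metric, by the two manifolds.

Our data give the heat kernel only after an operator such as $P_{ik}$ has been applied, and only up to constants. The next lemma removes both losses.

\begin{lemma}\label{LEM:Wave}
Let $(M,g)$ and $(\wt M,\wt g)$ be closed connected manifolds of dimension $d\ge2$ that share a nonempty connected open set $B$, with $g=\wt g$ on $B$. Let $P$ be either multiplication by a smooth function without zeros on $B$, or a second-order elliptic operator on $B$ with smooth real coefficients. Suppose that $P(e^{t\Delta}f-e^{t\wt\Delta}f)$ is constant on $B$ for each $t>0$ and each $f\in C_c^\infty(B)$. Then there is an isometry $M\to\wt M$ that is the identity on $B$.
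\end{lemma}

\begin{proof}
On $B$, let
\[
y(r)=\cos\big(r\sqrt{-\Delta}\big)f-\cos\big(r\sqrt{-\wt\Delta}\big)f .
\]
This function is smooth and even in $r$, and its derivatives are bounded uniformly in $r$. It solves the wave equation in $B$, with zero Cauchy data at $r=0$. By~\eqref{EQ:Kannai} and the injectivity of the Laplace transform, $\nabla Py(r)=0$ in $B$ for all $r$.

Fix $x_0\in B$ and $\kappa>0$ such that the closed ball of radius $2\kappa$ about $x_0$ lies in $B$. Suppose that the Cauchy data of $y$ vanish in $B$ at time $r_0$, and let $|r-r_0|\le\kappa$. By finite speed of propagation, $y(r)=0$ near $x_0$. The constant $Py(r)$ is therefore zero. It follows that $y(r)=0$ in all of $B$, by division or by elliptic unique continuation. Thus the Cauchy data vanish in $B$ at the times $r_0\pm\kappa$.

Iterating, we get $y=0$. By~\eqref{EQ:Kannai} the heat kernels agree on $B\times B$, and the result quoted above applies to a small ball in $B$.
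\end{proof}

The next lemma carries information on a value function across its state space.

\begin{lemma}\label{LEM:Spread}
Suppose that populations $i$ and $k$, possibly equal, have been identified. Let $B\subset M_i\cap M_k$ be open and nonempty. If $\nabla\ol u_k(\cdot,0)=0$ in $B\setminus Z_i^*(\bmm_0)$ for all small $\bmm_0\in\cE$, then $({\rm P}_k)$ holds.
\end{lemma}

\begin{proof}
By Taylor expansion in $\bmm_0$, it is enough to prove that $\nabla\ol u_k^{(1,\dots,s)}(x,0)=0$ whenever $f_l\in C_c^\infty(\omega_{k_l})$ and $x\notin Z_k^*(\by)$ for all $\by\in\prod_l\supp f_l$. By multilinearity and partitions of unity, we may assume that the $f_l$ are supported in small neighborhoods of the components of one such $\by$.

Choose $b\in B$ outside the finite sets $Z_i^*(\by)$ and $Z_k^*(\by)$. Since $d\ge2$, there is a path from $b$ to $x$ in $M_k\setminus Z_k^*(\by)$. Let $\bmm_0$ be as in~\eqref{EQ:Input}. If the neighborhoods are small enough, then $Z_k^*(\bmm_0)$ does not meet the path and $b\notin Z_i^*(\bmm_0)$.

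By assumption $\ol u_k(\cdot,0)$ is constant near $b$. So there is a constant $c\neq0$ such that $w:=w_k-c\,\wt w_k$ vanishes near $b$ at $t=0$. By~\eqref{EQ:Hopf Cole}, $-\partial_tw-\Delta w$ is negligible in $M_k\setminus Z_k^*(\bmm_0)$. Lemma~\ref{LEM:UCP} shows that $w(\cdot,0)=0$ in the component of this set that contains the path. Hence $\nabla\ol u_k(x,0)=0$ for all small $\eps$, and we differentiate in $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Geometry}]
Equivalent games have the same data, so we assume that $\cM_\cG=\cM_{\wt\cG}$.

Call a ball $B\subset M_i\cap\omega_k$ \emph{regular} for $(i,k)$ if $F_i^{(k)}$ has no zeros in $B$, and $G_i^{(k)}$ either has no zeros in $B$ or vanishes identically there. Any open subset of $M_i\cap\omega_k$ on which $F_i^{(k)}\not\equiv0$ contains a regular ball. On such a ball, $P_{ik}$ and its formal transpose $P_{ik}^*$ are of the kind required in Lemma~\ref{LEM:Wave}.

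For $x\in B$, the functional $f\mapsto P_{ik}f(x)$ has support exactly $\{x\}$. For $\wt x\in\wt M_i$, the functional $f\mapsto\wt P_{ik}f(\wt x)$ is zero or has support $\{\wt x\}$. Consequently,
\begin{equation}\label{EQ:Glue}
\begin{gathered}
\text{if $P_{ik}f(x)=\wt P_{ik}f(\wt x)$ for all $f\in C_c^\infty(\omega_k)$,}\\
\text{then $\wt x$ is the point $x$ of the window $\omega_k\subset\wt M_k$.}
\end{gathered}
\end{equation}

\textbf{Step I.} We first identify population $1$. Take $k$ from (H2) and a regular ball $B\subset\omega_1\cap\omega_k$. The data give $K_{1k}f=\wt K_{1k}f$ on $\omega_1$ for $f\in C_c^\infty(\omega_k)$. By~\eqref{EQ:Sylvester},
\[
e^{T\Delta_1}P_{1k}e^{T\Delta_k}f-e^{T\wt\Delta_1}\wt P_{1k}e^{T\wt\Delta_k}f=F_1^{(k)}f-\wt F_1^{(k)}f\quad\text{on }\omega_1 .
\]
The left side has a smooth kernel on $\omega_1\times\omega_k$, and the kernel of the right side is supported in a set of measure zero. Both therefore vanish. For $h\in C_c^\infty(\omega_1)$, this proves
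\begin{equation}\label{EQ:Two times}
\big\langle P_{1k}e^{t\Delta_k}f,\,e^{t'\Delta_1}h\big\rangle=\big\langle\wt P_{1k}e^{t\wt\Delta_k}f,\,e^{t'\wt\Delta_1}h\big\rangle
\end{equation}
at $t=t'=T$. We may replace $f$ and $h$ by $\Delta_k^jf$ and $\Delta_1^{j'}h$, so all derivatives of the two sides agree at $(T,T)$. By analyticity and continuity, \eqref{EQ:Two times} holds for all $t,t'\ge0$.

At $t=t'=0$ we get $P_{1k}f=\wt P_{1k}f$ on $\omega_1$. By~\eqref{EQ:Glue}, the copies of $B$ in $\omega_1$ and in $\omega_k$ coincide in $\wt\cG$ as well, and $P_{1k}=\wt P_{1k}$ on $B$. Taking $t=0$ and $f,h\in C_c^\infty(B)$ in~\eqref{EQ:Two times} now gives
\[
P_{1k}^*\big(e^{t'\Delta_1}h-e^{t'\wt\Delta_1}h\big)=0\quad\text{in }B .
\]
Lemma~\ref{LEM:Wave} provides an isometry $\Phi_1$ that is the identity on $B$, and hence on $\omega_1$. The data and Lemma~\ref{LEM:Spread}, with both populations equal to $1$, give $({\rm P}_1)$.

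\textbf{Step II.} Suppose that population $i$ has been identified, that $({\rm P}_i)$ holds, and that $i\to k$ for a population $k$ not yet identified. We identify $k$. For $f\in C_c^\infty(\omega_k)$, consider the function
\[
Y(t):=P_{ik}e^{t\Delta_k}f-\wt P_{ik}e^{t\wt\Delta_k}f\quad\text{on }M_i .
\]
Assume first that $\supp f$ is so small that $O:=M_i\setminus Z_i^*(f\be_k)$ is nonempty. By $({\rm P}_i)$, the functions $(K_{ik}-\wt K_{ik})\Delta_k^jf$, $j\ge0$, have zero gradient in $O$. Apply~\eqref{EQ:Sylvester} to $\Delta_k^jf$. Its last term vanishes in $O$ for both games, so
\[
e^{T\Delta_i}\Delta_i\partial_t^jY(T)=0\quad\text{in }O,\qquad j\ge0 .
\]
By~\eqref{EQ:Heat UCP} and analyticity in $t$, we have $\Delta_iY(t)=0$ on $M_i$ for all $t\ge0$. Thus each $Y(t)$ is constant. Moreover $Y(0)=0$, because it vanishes in $O$. By a partition of unity, both conclusions hold for every $f\in C_c^\infty(\omega_k)$.

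Let $B$ be a regular ball for $(i,k)$. From $Y(0)=0$ and~\eqref{EQ:Glue} we see that $\Phi_i$ maps each $x\in B$ to the point $x$ of $\omega_k\subset\wt M_k$. So $B$ is an open subset of both $M_i\cap M_k$ and $\wt M_i\cap\wt M_k$. On $B$ we have $g_i=\wt g_i$, $g_k=\wt g_k$ and $P_{ik}=\wt P_{ik}$. Therefore $P_{ik}(e^{t\Delta_k}f-e^{t\wt\Delta_k}f)=Y(t)$ is constant on $B$. Lemma~\ref{LEM:Wave} provides an isometry $\Phi_k$ that is the identity on $B$, and hence on $\omega_k$.

\textbf{Step III.} In the situation of Step II, we prove $({\rm P}_k)$. Let $\bmm_0\in\cE$ be small and put $W=B\setminus Z_i^*(\bmm_0)$. For $f\in C_c^\infty(W)$ we have $\bmm_0+\eps f\be_k\in\cE$. Since the two games are glued in the same way on $B$,
\[
Z_i^*(\bmm_0+\eps f\be_k)\subset Z_i^*(\bmm_0)\cup\supp f .
\]
Hence $({\rm P}_i)$ implies the hypotheses of Lemma~\ref{LEM:Drift}. On $W$ we have $\partial_{z_k}F_i(x,\bmm_0(x))=F_i^{(k)}(x)\ne0$. It follows that $\nabla\ol u_k(\cdot,0)=0$ in $W$, and Lemma~\ref{LEM:Spread} gives $({\rm P}_k)$.

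\textbf{Step IV.} By (H1), repeating Steps II and III identifies every population and proves $({\rm P}_k)$ for every $k$. Theorem~\ref{THM:Multi} shows that the games are equivalent.
\end{proof}

\begin{remark}\label{REM:Example}
The theorem is false if the couplings in (H1) are allowed to lie outside the windows. Let $M_2$ be a sphere with metric $g_2=dr^2+\varrho(r)^2d\theta^2$, $0\le r\le L$, where $L>2$. Assume that $\varrho(r)=\varrho(L-r)=r$ for $r\le1$, but that $\varrho(r)\not\equiv\varrho(L-r)$. The caps $D_+=\{r<1\}$ and $D_-=\{r>L-1\}$ are flat discs. Let $M_1$ be a flat torus with $M_1\cap M_2=D_-$. Take $F_1=\chi(x)(z_1+z_2)$ with a real nonzero $\chi\in C_c^\infty(D_-)$, and let all other costs be zero. The windows are $\omega_0=\omega_1=D_-$ and $\omega_2=D_+$. Define $\wt\cG$ by replacing $g_2$ with $\iota^*g_2$, where $\iota(r,\theta)=(L-r,\theta)$.

The Laplacian of $g_2$ has an orthonormal eigenbasis of functions $\phi$ of the form $R(r)\cos l\theta$ or $R(r)\sin l\theta$. For $r<1$, both $R(r)$ and $R(L-r)$ are regular solutions of the same radial equation. Hence $\phi\circ\iota=c_\phi\phi$ on $D_+$, and so $\phi(\iota x)\phi(\iota y)=\phi(x)\phi(y)$ for $x\in D_-$ and $y\in D_+$. The heat kernels of $g_2$ and $\iota^*g_2$ therefore agree on $D_-\times D_+$. Since $u_2=0$, the density $m_2$ is the same on $D_-$ in both games, and $\cM_\cG=\cM_{\wt\cG}$. The games are not equivalent, because an isometry that is the identity on $D_+$ would force $\varrho(r)\equiv\varrho(L-r)$.

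This is an instance of the inverse problem with disjoint sources and receivers, for which we refer to~\cite{DKN,LO,Ylinen}. Separation of variables is also the source of the counterexamples in~\cite{DKN}.
\end{remark}

\subsection{Arbitrary windows}

When the geometry is known and real analytic, the position of the windows plays no role. The costs are still only assumed to be smooth in $x$.

\begin{theorem}\label{THM:Windows}
Let $M$ be a closed connected real analytic manifold of dimension $d\ge2$, and let $g_1,\dots,g_n$ be real analytic metrics on $M$. Let $\cG$ and $\wt\cG$ be admissible games with $(M_i,g_i)=(\wt M_i,\wt g_i)=(M,g_i)$ for all $i$, and let $\omega_0,\omega_1,\dots,\omega_n\subset M$ be arbitrary windows. Write $i\rightsquigarrow k$ if $\partial_{z_k}F_i\not\equiv0$ on $M\times\mathbb C^n$. Assume that for every $k\ne1$ there is a chain $1\rightsquigarrow\dots\rightsquigarrow k$. If $\cM_\cG=\cM_{\wt\cG}$, then
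\[
(\bF,\bG)=(\wt\bF,\wt\bG)\quad\text{in }M\times\mathbb C^n .
\]
\end{theorem}

The proof rests on the fact that local data determine global data, with no assumption on the coupling. Fix $i,k_1,\dots,k_s$. For a smooth vector field $f_0$ and smooth functions $f_1,\dots,f_s$ on $M$, define
\[
\cT(f_0,f_1,\dots,f_s):=\int_Mf_0\cdot\nabla\ol u_i^{(1,\dots,s)}(\cdot,0)\,dV_i .
\]

\begin{lemma}\label{LEM:Global}
Let the state spaces be as in Theorem~\ref{THM:Windows}. Suppose that there are nonempty open sets $O_0,\dots,O_s$ such that $\cT(f_0,\dots,f_s)=0$ whenever $\supp f_l\subset O_l$ for all $l$. Then $\cT=0$.
\end{lemma}

\begin{proof}
We use the adjoint of~\eqref{EQ:Lin}. Put $a_{jr}^*=a_{rj}\,dV_r/dV_j$ and $b_{jr}^*=b_{rj}\,dV_r/dV_j$, and let $(\gamma_j,\eta_j)_j$ solve
\[
\left\{\begin{array}{ll}
-\partial_t\gamma_j-\Delta\gamma_j+\nabla u_j\cdot\nabla\gamma_j=\sum_ra_{jr}^*\eta_r, & \gamma_j(\cdot,T)=\sum_rb_{jr}^*\eta_r(\cdot,T),\\[1ex]
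\partial_t\eta_j-\Delta\eta_j-\Div(\eta_j\nabla u_j)=\Div(m_j\nabla\gamma_j),\quad & \eta_j(\cdot,0)=-\delta_{ij}\Div f_0 .
\end{array}\right.
\]
This system is triangular at $\bmm_0=0$. As in Lemma~\ref{LEM:Forward}, it is uniquely solvable for small $\bmm_0$, and the solution is holomorphic in $\bmm_0$. For a solution of~\eqref{EQ:Lin}, we integrate the time derivative of $\sum_j(\langle v_j,\eta_j\rangle-\langle\rho_j,\gamma_j\rangle)$ and obtain
\begin{multline}\label{EQ:Duality}
\int_Mf_0\cdot\nabla v_i(\cdot,0)\,dV_i=\sum_j\Big[\langle\rho_{j,0},\gamma_j(\cdot,0)\rangle+\langle S_j'',\eta_j(\cdot,T)\rangle\\
+\int_0^T\big(\langle S_j,\eta_j\rangle+\langle S_j',\gamma_j\rangle\big)dt\Big].
\end{multline}

\textbf{Step I.} Fix all arguments of $\cT$ except $f_l$, and let $O$ be the complement of the union of their supports. We claim that $\cT$ is the pairing of $f_l$ with a function (a vector field if $l=0$) that is real analytic in $O$.

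Let $\bmm_0$ be as in~\eqref{EQ:Input}, with the $l$-th term left out if $l\ge1$. By~\eqref{EQ:Hopf Cole} and Lemma~\ref{LEM:UCP}(b), each $w_j(\cdot,0)$ satisfies~\eqref{EQ:Iterates} in $O$. If $l\ge1$, then Lemma~\ref{LEM:UCP}(a) shows first that $m_j$ and $|\nabla m_j|$, and then that $\eta_j$, are negligible in $O$. Since
\[
(-\partial_t-\Delta)(w_j\gamma_j)=w_j\Big(\sum_ra_{jr}^*\eta_r-\tfrac12F_j(x,\bmm)\gamma_j\Big),
\]
the function $(w_j\gamma_j)(\cdot,0)$ also satisfies~\eqref{EQ:Iterates} in $O$.

These bounds are uniform for small complex $\eps$. By Cauchy's formula they hold for each $\eps$-derivative at $\eps=0$. These derivatives are therefore real analytic in $O$, by Lemma~\ref{LEM:UCP}(c). Because $w_j=1$ at $\eps=0$, the $\eps$-derivatives of $u_j=-2\log w_j$ and of $\gamma_j=(w_j\gamma_j)/w_j$ at $t=0$ are polynomials in them. The same holds for $\wt\cG$. This proves the claim for $l=0$ and, by~\eqref{EQ:Duality}, for $l\ge1$.

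\textbf{Step II.} We show that $\cT$ vanishes when the supports of its arguments are pairwise disjoint. Suppose that the Schwartz kernel of $\cT$ vanishes near a tuple $(y_0,\dots,y_s)$ of distinct points. Let $y_l'$ be different from all $y_j$ with $j\ne l$. Remove from $M$ small disjoint closed balls around these $y_j$. Since $d\ge2$, what remains is connected, and it contains $y_l$ and $y_l'$. By Step I and analytic continuation, the kernel vanishes near the tuple in which $y_l$ is replaced by $y_l'$.

Any tuple of distinct points can be reached by such moves from one in $O_0\times\dots\times O_s$. So the kernel vanishes near all of them.

\textbf{Step III.} We remove the conditions $\supp f_l\cap\supp f_{l'}=\emptyset$ one pair at a time. Suppose that $\cT$ vanishes under some collection of these conditions. Let $f_0,\dots,f_s$ satisfy all of them, except possibly that for one pair $l<l'$. We show that $\cT(f_0,\dots,f_s)=0$.

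By a partition of unity, we may assume that $f_l$ and $f_{l'}$ are supported in one small ball. Let $\varphi\in C^\infty(M)$ be real, with no critical points in this ball. The bilinear form
\[
\Lambda(\phi,\phi'):=\cT(\dots,\phi f_l,\dots,\phi'f_{l'},\dots)
\]
vanishes when $\phi$ and $\phi'$ have disjoint supports. Its kernel is thus a distribution of finite order supported on the diagonal of $M\times M$. It annihilates every function that vanishes to sufficiently high order on the diagonal~\cite[Theorem 2.3.3]{Hormander}. Expanding the exponential $e^{\ii\tau(\varphi(y')-\varphi(y))}$, we see that
\[
p(\tau):=\Lambda(e^{-\ii\tau\varphi},e^{\ii\tau\varphi})
\]
is a polynomial. Since $p(0)=\cT(f_0,\dots,f_s)$, it is enough to prove that $p(\tau)\to0$ as $\tau\to\infty$.

Let $\bmm_0$ be as in~\eqref{EQ:Input}, without the terms indexed by $l$ and $l'$. Let $(v_j',\rho_j')_j$ be the linearization at $\bmm_0$ in the direction $e^{\ii\tau\varphi}f_{l'}\be_{k_{l'}}$. If $l=0$, then~\eqref{EQ:Decay} gives
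\[
\int_Me^{-\ii\tau\varphi}f_0\cdot\nabla v_i'(\cdot,0)\,dV_i=O(\tau^{-1}).
\]
If $l\ge1$, let $(v_j^\circ,\rho_j^\circ)_j$ be the linearization in the direction $e^{-\ii\tau\varphi}f_l\be_{k_l}$. The second derivative of the solution in these two directions solves~\eqref{EQ:Lin} with $\rho_{j,0}=0$ and
\begin{gather*}
S_j=D_\bz^2F_j(x,\bmm)[\rho^\circ,\rho']-\nabla v_j^\circ\cdot\nabla v_j',\qquad
S_j'=\Div(\rho_j^\circ\nabla v_j'+\rho_j'\nabla v_j^\circ),\\
S_j''=D_\bz^2G_j(x,\bmm)[\rho^\circ,\rho']\big|_{t=T}.
\end{gather*}
After moving the divergence onto $\gamma_j$, we see from~\eqref{EQ:Decay} that~\eqref{EQ:Duality} is $O(\tau^{-2})$.

In both cases the estimate holds for both games, uniformly in the remaining small complex parameters $\eps_j$. Cauchy's formula in these parameters gives $p(\tau)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Windows}]
Let $J$ be the set of all $i$ such that $\nabla\ol u_i(\cdot,0)=0$ on $M$ for all small smooth $\bmm_0$, with no restriction on the supports. The data, Lemma~\ref{LEM:Global} and Taylor expansion show that $1\in J$.

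Let $i\in J$ and $i\rightsquigarrow k$. Lemma~\ref{LEM:Drift} gives
\[
\partial_{z_k}F_i(x,\bmm_0(x))\,\nabla\ol u_k(x,0)=0
\]
for all $x\in M$ and all small smooth $\bmm_0$. Let $O_0$ be the nonempty open set of points $x$ at which the entire function $\partial_{z_k}F_i(x,\cdot)$ is not identically zero. For $x\in O_0$, the first factor can be made nonzero by adding an arbitrarily small constant vector to $\bmm_0$. By continuity, $\nabla\ol u_k(\cdot,0)=0$ in $O_0$ for all small smooth $\bmm_0$. Lemma~\ref{LEM:Global} now shows that $k\in J$.

Thus $J=\{1,\dots,n\}$. Theorem~\ref{THM:Multi}, with every $\Phi_i$ equal to the identity, finishes the proof.
\end{proof}

\begin{remark}
If $\bG=0$, the chain condition in Theorem~\ref{THM:Windows} is necessary. Indeed, population $1$ and the populations that can be reached from it form a closed subsystem of~\eqref{EQ:MFG}. The cost of any other population can then be changed without affecting $u_1$. On the other hand, the direct first-order coupling of population $1$ to all others, assumed in~\cite{RSW}, is not needed for $d\ge2$. For instance, the theorem applies to $F_i=c_i(x)z_{i+1}^2$, $1\le i<n$, with any smooth real $c_i\not\equiv0$ and any admissible $F_n$ and $\bG$.
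\end{remark}

\section{Concluding remarks}
\label{SEC:Concluding}

We have shown that local data on one population determine a whole multipopulation game in two settings. With unknown smooth state spaces, we needed the windows to meet the couplings that link the populations, and Remark~\ref{REM:Example} shows that this requirement cannot simply be dropped. With a known real analytic state space, the windows are arbitrary.

Some questions remain. We recover terminal costs, but our chains consist of running costs, so populations that are linked only through terminal costs are not covered. We do not know whether Theorem~\ref{THM:Windows} holds for known metrics that are merely smooth, or whether Theorem~\ref{THM:Geometry} holds when some links appear only at higher order in the densities.

The proofs use the quadratic Hamiltonian through~\eqref{EQ:Hopf Cole}, and they use $d\ge2$ to continue around the initial supports. They also need initial masses near zero. It would be valuable to have corresponding results for probability densities and for state spaces with boundary. Finally, we have proved uniqueness only. Each link of a chain calls for a further unique continuation, and it is natural to ask how stability depends on the length of the chain.

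\end{document}
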